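# The ellipsoid method can diverge on a quadratic function, but most of its iterates always converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical estimates for the ellipsoid method concern one selected iterate. This paper studies the whole sequence of centres. In every dimension $n\ge2$ there are quadratic functions, with condition number arbitrarily close to 1, on which the centres are unbounded and grow at the largest exponential rate the method permits. On the other hand, for every convex function with a unique minimizer, the centres outside any given neighbourhood of the minimizer have upper density at most
$$\theta_n=(n-1)\,\frac{\ln\frac{n^2}{n^2-1}}{\ln\frac{n+1}{n-1}}<\frac12 .$$
This constant is attained in every dimension. Consequently the coordinatewise median of the centres converges. The convergence is linear for smooth strongly convex and strongly convex-concave problems.

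Bibliography: 10 titles.

## 1. Introduction

The ellipsoid method [2, 3] is a standard tool for convex problems with few variables. For the problem
$$\min_{x\in Q}f(x),\qquad Q\subseteq\mathbb R^n,\quad n\ge2,\tag{1.1}$$
it builds ellipsoids $E_k$ with centres $c_k$ that contain a minimizer $x_*$ and whose volumes decrease geometrically.

Gladin, Kuruzov, Pasechnyuk, Stonyakin, Alkousa and Gasnikov [1] apply it to the small block of a saddle-point problem. Two details of their work lead to our question. Their method must compare objective values to choose its output, although these values are known only approximately (Remark 4 in [1]). In their §3.4, gradient noise is charged in proportion to the diameter of $E_k$, which is seen to decrease in an experiment. If the ellipsoids shrank to $x_*$, one could simply return the last centre.

The diameters need not decrease. For $f(x)=\|x-x_*\|^2$ all cuts are parallel, so all axes but one grow. In that example, however, the centres still converge. We therefore ask: **do the centres of the ellipsoid method converge on smooth strongly convex functions, and how many of them can stay away from the solution?**

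The estimates in [1–4] concern the best centre. One can also select a centre by the width of $E_k$ in the direction of the cut, or average with the weights of an accuracy certificate [5]. The closest negative example that we know concerns linear inequalities with a solution set of zero volume, where the centres need not converge to a solution; see the survey [6]. The method was studied as a renormalized dynamical system in [7]. Nonconverging trajectories of other methods on specially constructed smooth convex functions appear in [8, 9]. We know of no earlier example of divergence on a positive definite quadratic, and of no bound on the proportion of bad centres. Table 1 summarizes the situation.

**Table 1.** Behaviour of the classical ellipsoid method.

| Quantity | Behaviour | Source |
|---|---|---|
| Best centre | error $O(e^{-N/(2n^2)})$ | [1–4] |
| Certificate-weighted average | linear convergence | [5] |
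| Last centre, plain average | can be unbounded on a quadratic | Theorem 2 |
| Asymptotic share of bad centres | at most $\theta_n<1/2$, sharp | Theorems 1, 3 |
| Median of the centres | converges | Corollaries 1, 2 |

Section 2 describes the method and gives the positive results. Section 3 states the examples of divergence. The three theorems are proved in the appendices.

## 2. Main results

### 2.1. The method and its step parameter

All norms are Euclidean unless indicated, and $\|w\|_H=\sqrt{w^\top Hw}$. Fix $0<h\le1/n$ and put
$$a=\frac1{1+h},\qquad b=\frac1{\sqrt{1-h^2}},\qquad \sigma=2ah=1-\frac{a^2}{b^2}\le\frac23 .$$
Let $E_k=\{x:(x-c_k)^\top H_k^{-1}(x-c_k)\le1\}$ and $H_0=R^2I$. A cut vector $w_k\ne0$ produces the update
$$c_{k+1}=c_k-ah\,\frac{H_kw_k}{\|w_k\|_{H_k}},\qquad 
H_{k+1}=b^2\Big(H_k-\sigma\,\frac{H_kw_kw_k^\top H_k}{\|w_k\|_{H_k}^2}\Big).\tag{2.1}$$
The classical method is the case $h=1/n$. Smaller values of $h$ give other members of Shor's space-dilation family.

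For problem (1.1), $w_k$ is a subgradient if $c_k\in Q$, and separates $c_k$ from $Q$ otherwise. A zero subgradient stops the method at a solution, so we consider only runs with $w_k\neq 0$.

The ellipsoid $E_{k+1}$ contains $E_k\cap\{x:\langle w_k,x-c_k\rangle\le0\}$. To see this, take coordinates in which $E_k$ is the unit ball and $w_k=e_1$. The function $(x_1+ah)^2/a^2+(1-x_1^2)/b^2$ is convex and equals 1 at $x_1=-1$ and $x_1=0$. Hence it is at most 1 in between. Thus a minimizer $x_*\in E_0$ stays in every $E_k$, and
$$\langle w_k,c_k-x_*\rangle\le\|w_k\|_{H_k},\qquad \|c_k-x_*\|\le Rb^k.\tag{2.2}$$

Each step multiplies the volume by $q=ab^{n-1}$. Put
$$\beta=\ln\frac ba,\qquad \theta=\frac{(n-1)\ln b}{\beta}.$$
For $h=1/n$ we have $\theta=\theta_n$.

**Lemma 2.1.** *We have $\beta\ge h$, $\ q\le e^{-h/3}$ and $\theta\le\frac12-\frac4{9n}$. If $h=\frac1{2n}$, then $\theta<\frac14$.*

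*Proof.* We have $\beta=\sum_{j\ge1}\frac{h^{2j-1}}{2j-1}\ge h$ and $\ln b=\sum_{j\ge1}\frac{h^{2j}}{2j}$. Therefore
$$0\le\ln b-\frac h2\beta=\sum_{j\ge2}\frac{(j-1)h^{2j}}{2j(2j-1)}\le\frac{h^4}{12(1-h^2)}\le\frac{h^3\beta}{9}.$$
So $\ln b/\beta\le h/2+h^3/9$, which gives both bounds on $\theta$. It also gives $n\ln b\le\frac23\beta$, and hence $\ln q=n\ln b-\beta\le-h/3$. ∎

The same computation shows that $\theta_n\to1/2$. For example, $\theta_2\approx0.262$, $\theta_3\approx0.340$ and $\theta_{10}\approx0.451$.

### 2.2. An estimate for the number of centres far from the solution

Call step $k$ *$r$-wide* if $\|w_k\|_{H_k}\ge r\|w_k\|$. The following estimate assumes nothing about the origin of the cuts.

**Theorem 1.** *For any nonzero vectors $w_k$, any $N\ge1$ and any $0<r\le R$, the number of $r$-wide steps among the first $N$ is at most*
$$\theta N+\frac nh\Big(2+\ln\frac{NR^2}{r^2}\Big).\tag{2.3}$$

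The proof uses a regularized log-determinant, a potential familiar from online learning [10]. A wide cut lowers it by about $\beta$. The dilation raises it by only about $(n-1)\ln b$, because one axis soon becomes too short to count.

**Corollary 1.** *Let $f$ be convex on the convex set $Q$, and let $x_*\in E_0$ solve (1.1). Suppose that*
$$S_\varepsilon=\{x\in Q:f(x)\le f(x_*)+\varepsilon\}$$
*contains the ball of radius $r\le R$ about $x_*$. Then the number of indices $k<N$ with $c_k\notin S_\varepsilon$ is at most (2.3).*

*In particular, let $x_*$ be the unique solution and an interior point of $Q$. Then the centres outside any neighbourhood of $x_*$ have upper density at most $\theta$. The coordinatewise median $m_N$ of $c_0,\dots,c_{N-1}$ converges to $x_*$.*

*Proof.* If $c_k\notin S_\varepsilon$, then $\langle w_k,x-c_k\rangle\le0$ for all $x\in S_\varepsilon$. Take $x=x_*+rw_k/\|w_k\|$ and use (2.2): the step is $r$-wide.

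Under the additional assumptions, every $S_\varepsilon$ contains a ball about $x_*$, and these sets shrink to $x_*$ as $\varepsilon\to0$. Since $\theta<1/2$, any cube about $x_*$ contains more than half of the first $N$ centres for large $N$. It then contains $m_N$. ∎

### 2.3. Linear convergence of the median for minimization and saddle-point problems

Let $G:\mathbb R^n\to\mathbb R^n$ be $\mu$-strongly monotone and $L$-Lipschitz, with $G(x_*)=0$ and $x_*\in E_0$. Examples are the gradient of a smooth strongly convex function and the field $(\nabla_xS,-\nabla_yS)$ of a smooth strongly convex-concave function $S$. Take $w_k=G(c_k)$.

**Corollary 2.** *Put $r_N=eR\sqrt N\exp\big(-\frac{(1-2\theta)hN}{4n}\big)$. If $r_N<R$, then*
$$\|m_N-x_*\|_\infty\le\frac L\mu\,r_N .$$
*The exponential factor in $r_N$ is at most $e^{-2N/(9n^3)}$ for $h=1/n$, and at most $e^{-N/(16n^2)}$ for $h=1/(2n)$.*

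*Proof.* We have $\langle w_k,c_k-x_*\rangle\ge\frac\mu L\|w_k\|\,\|c_k-x_*\|$, so $x_*$ is never cut off. By (2.2), a step that is not $r$-wide has $\|c_k-x_*\|<Lr/\mu$. For $r_N<r\le R$ the quantity (2.3) is less than $N/2$, so $\|m_N-x_*\|_\infty\le Lr/\mu$. Let $r\downarrow r_N$. The last assertion follows from Lemma 2.1. ∎

Thus, with half the classical value of $h$, the median has the same $n^2$ scale in its exponent as the best centre. Computing it requires only the list of centres.

## 3. Examples of divergence

### 3.1. Quadratic functions

**Theorem 2.** *Let $n\ge2$, $0<h\le1/n$, let $E_0$ be the unit ball about the origin, and let $\|\bar x\|<1$. Arbitrarily close to $(I,\bar x)$ there is a pair $(A,x_*)$ with the following property. For*
$$f(x)=\tfrac12(x-x_*)^\top A(x-x_*),\qquad w_k=\nabla f(c_k),$$
*the method never stops, and*
$$\limsup_{k\to\infty}\|c_k-x_*\|^{1/k}=b>1 .$$
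*Moreover, $\|c_k\|\to\infty$ along a set of indices of upper density at least $\theta/(n-1)$.*

By (2.2) no faster growth is possible. For $n=2$ the density equals the upper bound of Corollary 1. The plain averages of the centres are unbounded as well, since otherwise we would have $c_k=O(k)$.

The mechanism is as follows. While the centre is almost on the short axis, the cuts leave the long axis free to grow. This position is unstable, and eventually one oblique cut throws the centre far along the long axis. The data can be tuned so that the centre then returns to the short axis, and so that this happens infinitely often.

**Remark 1.** The example also applies to the constrained method of [1]. Take for $Q$ a sublevel set of $f$ inside $E_0$, and use $\nabla f(c_k)$ as the separating vector. The trajectory does not change. Since $\operatorname{diam}E_k\ge\|c_k-x_*\|$, an error allowance proportional to the diameter is unbounded on this run.

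### 3.2. Sharpness of the density bound in every dimension

Write $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{n-1}$.

**Theorem 3.** *Let $n\ge2$, $0<h\le1/n$, $c_0=e_1/2$, $R=1$, and*
$$f(x)=\max\{|x_1|+\|x_\perp\|,\ 2\|x_\perp\|\}.$$
*Nonzero subgradients can be chosen so that $\|c_k\|\to\infty$ along a set of indices of density exactly $\theta$, and $c_k\to0$ along its complement.*

## 4. Conclusion

Neither smoothness nor strong convexity makes the ellipsoid method convergent as a sequence, even when the condition number is close to 1. A strict majority of the centres nevertheless approaches the solution. The largest possible density of the remaining centres is exactly $\theta_n$.

The results have three limitations.

- For $n\ge3$, sharpness is proved for a nonsmooth function. For quadratics we obtain only the density $\theta_n/(n-1)$.
- The quadratics of Theorem 2 are finely tuned. We do not know whether the centres converge for almost every quadratic.
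- Theorem 1 holds for the $\delta$-subgradients of [1], but the corollaries use cuts that retain $x_*$. Corollary 1 also requires an interior minimizer.

## Appendix A. Proof of Theorem 1

Put $\delta^2=r^2/N$, $\ Y=R^2/\delta^2\ge1$, and
$$\Phi(H)=\tfrac12\ln\det(I+H/\delta^2)\ge0.$$
Write $H_{k+1}=b^2\widetilde H_k$, where $0\prec\widetilde H_k\preceq H_k$. We estimate the cut and the dilation separately.

**The cut.** Always $\Phi(\widetilde H_k)\le\Phi(H_k)$. Suppose that the step is $r$-wide, and omit the index $k$. We use the matrix determinant lemma and the inequality $H^2(\delta^2I+H)^{-1}\succeq H-\delta^2I$:
$$\frac{\det(\delta^2I+\widetilde H)}{\det(\delta^2I+H)}
=1-\sigma\,\frac{w^\top H^2(\delta^2I+H)^{-1}w}{w^\top Hw}\le1-\sigma+\frac\sigma N .$$
Since $1-\sigma=e^{-2\beta}$ and $\sigma/(1-\sigma)\le2$, a wide step satisfies
$$\Phi(\widetilde H_k)\le\Phi(H_k)-\beta+1/N.\tag{A.1}$$

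**The dilation.** An eigenvalue $\lambda$ of $\widetilde H_k/\delta^2$ contributes $\frac12\ln\frac{1+b^2\lambda}{1+\lambda}$ to $\Phi(H_{k+1})-\Phi(\widetilde H_k)$. This contribution is at most $\ln b$. It is also at most
$$\tfrac12(b^2-1)\min\{1,\lambda\}\le\tfrac23h^2\min\{1,\lambda\}.$$
By Lemma 2.1, the smallest eigenvalue is at most
$$(\det H_k)^{1/n}/\delta^2=Yq^{2k/n}\le Ye^{-2hk/(3n)}.$$
Apply the second bound to this eigenvalue and the first bound to the other $n-1$. Comparison with an integral bounds the total contribution of the smallest eigenvalues, over all steps, by
$$\tfrac23h^2\sum_{k\ge0}\min\{1,Ye^{-2hk/(3n)}\}\le\tfrac23h^2\Big(1+\frac{3n}{2h}(1+\ln Y)\Big)\le2+\ln Y.\tag{A.2}$$

**Summation.** Let $W$ be the number of wide steps among the first $N$. We have $\Phi(H_0)\le\frac n2\ln(2Y)$ and $\Phi(H_N)\ge0$. So (A.1) and (A.2) give
$$\beta W\le(n-1)N\ln b+\tfrac n2\ln(2Y)+3+\ln Y\le(n-1)N\ln b+n(2+\ln Y).$$
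Divide by $\beta$ and use $\beta\ge h$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Reduction to the plane

The substitution $x\mapsto A^{1/2}(x-x_*)$ turns $f$ into $\frac12\|x\|^2$. It turns the initial data into $c_0=-A^{1/2}x_*$ and $H_0=A$. Choose a plane through the origin that contains $\bar x$. We take $x_*$ in this plane and $A=A_2\oplus I_{n-2}$. Then the centres stay in the plane, and the corresponding $2\times2$ block of $H_k$ obeys (2.1).

It therefore suffices to study the map $T$ given by (2.1) with $w=c$ on the open set of *states*
$$\Omega=\{(c,H):c\in\mathbb R^2,\ H\succ0,\ c^\top H^{-1}c<1\}.$$
The map is defined and smooth where $c\ne0$. It takes values in $\Omega$, because the origin is an interior point of the retained half of the ellipse. Every state corresponds to the instance $A_2=H$, $x_*=-H^{-1/2}c$.

Suppose that $H$ has semi-axes $s<\ell$. Let $(x,y)$ be the coordinates of $c$ along the short and long axes. Define
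$$\rho=\frac\ell s,\qquad \eta=\frac{|y|}{h\ell},\qquad \tan\phi=\frac{\ell|y|}{s|x|},\quad \phi\in[0,\pi/2].$$
The angle $\phi$ is defined and continuous where $c\ne0$. Since $|x|<s$,
$$\tan\phi\ge h\eta\rho^2.\tag{B.1}$$
The function
$$\psi(\phi)=\frac{a\sin\phi}{b\sqrt{1-\sigma\sin^2\phi}}\tag{B.2}$$
increases from 0 to 1 on $[0,\pi/2]$. Fix constants
$$\eta_+\in(a,1),\qquad 0<\eta_-<a(1-\eta_+),\qquad \bar\phi<\pi/2\ \text{ with }\ \psi(\bar\phi)>\eta_+,$$
and put $\mathcal I=[\eta_-,\eta_+]$. Constants in $O(\cdot)$ depend only on these numbers and on $h$. Primes denote values after one step. Throughout, $\bar\rho$ is a sufficiently large constant.

### B.2. One step from an elongated ellipse

**Lemma B.1.** *Let $c\ne0$ and $\rho\ge\bar\rho$. Then $s'\ell'=abs\ell$, $\ \rho'\ge(a/b)\rho$, and*
$$\ell'=b\ell\sqrt{1-\sigma\sin^2\phi}\;(1+O(\rho^{-2})).$$

(a) *If $\phi\le\bar\phi$, then $\eta'=\psi(\phi)(1+O(\rho^{-2}))$.*

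(b) *Let $\eta\in\mathcal I$. Orient the long axis so that $y>0$, and give the new long axis the nearby orientation. Then*
$$\frac{y'}{h\ell'}=\frac\eta a-1+O(\rho^{-2}),\qquad \ell'=a\ell(1+O(\rho^{-2})),\qquad s'=bs(1+O(\rho^{-2})).$$

*In both cases $T$ is a local diffeomorphism at $(c,H)$.*

*Proof.* Orient the axes so that $x,y\ge0$. In the old eigenbasis,
$$c'=(x-ahs\cos\phi,\ y-ah\ell\sin\phi),\qquad
H'=b^2\begin{pmatrix}s^2(1-\sigma\cos^2\phi)&-\sigma s\ell\sin\phi\cos\phi\\-\sigma s\ell\sin\phi\cos\phi&\ell^2(1-\sigma\sin^2\phi)\end{pmatrix}.$$
This gives the formulas for $s'\ell'$ and $\ell'$. It also gives $\ell'\ge a\ell$, and hence $\rho'\ge(a/b)\rho$.

The long axis turns through an angle $O(\rho^{-1}\sin\phi)$. Therefore
$$y'=y-ah\ell\sin\phi+O(\ell\rho^{-2}\sin\phi).$$
In case (a), $y=(sx/\ell)\tan\phi=O(\ell\rho^{-2}\sin\phi)$. In case (b), $\sin\phi=1+O(\rho^{-4})$ by (B.1). The stated estimates follow.

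For the last assertion, note that $H'c=a^2Hc$. Thus $T$ is the composition of
$$(c,H)\mapsto(c,H')\qquad\text{and}\qquad (c,H')\mapsto(c-h\nabla_c\|c\|_{H'},\,H').$$
The first map has the smooth inverse
$$H=b^{-2}\Big(H'+\frac{\sigma}{1-\sigma}\,\frac{H'cc^\top H'}{c^\top H'c}\Big).$$
The Hessian of $\|c\|_{H'}$ has rank one and trace $\det H'\,\|c\|^2/\|c\|_{H'}^3$. So the second map has Jacobian $1-J$, where
$$J=\frac{hb^2}{a}\,\frac{s^2\ell^2\|c\|^2}{(s^2x^2+\ell^2y^2)^{3/2}}.\tag{B.3}$$
This formula holds at every state with $c\neq0$. In case (a), $J\ge(hb^2/a)\rho^2\cos^3\bar\phi>1$. In case (b), $J=O(\rho^{-2})<1$. ∎

### B.3. One excursion

Call a state *axial* if $s<\ell$ and $y=0$. An axial state with $x\ne0$ is mapped to an axial state:
$$(s,\ell,x)\mapsto(as,\ b\ell,\ x-ahs\operatorname{sign}x).$$
Call an axial state *regular* if $c\ne0$ and $J\ne1$ along its whole orbit. For fixed $H$, each map $x_0\mapsto x_k$ is piecewise a translation, with finitely many pieces. By (B.3), all but countably many values of $x_0$ therefore give regular states.

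For large $j$ put
$$B_j=\Big\lfloor\frac{j\ln b-\sqrt j}{\ln(1/a)}\Big\rfloor .$$
Since $ab\le q<1$, we have $\lim B_j/j<1$.

**Lemma B.2.** *Let $\omega$ be a regular axial state with $\rho\ge\bar\rho$. There are a constant $C>0$ and states $\omega^{(j)}\to\omega$ such that, for all large $j$:*

1. *the orbit of $\omega^{(j)}$ satisfies $\|c_{j+i}\|>Cb^ja^i$ for $1\le i\le B_j$;*
2. *$T^{j+B_j+1}$ is a local diffeomorphism at $\omega^{(j)}$ and maps it to an axial state.*

*Proof.* **Staying near the short axis.** By Lemma B.1(a) and (B.1), a state with $\rho\ge\bar\rho$ and $0<\phi\le\bar\phi$ satisfies $\eta'>0$ and
$$\tan\phi'\ge\mathrm{const}\cdot\rho^2\sin\phi\ge2\tan\phi.\tag{B.4}$$
If also $\phi'\le\bar\phi$, then $\phi=O(\rho^{-2})$. In that case
$$\ell'=b\ell(1+O(\rho^{-2})),\qquad s'=as(1+O(\rho^{-2})),\qquad\rho'\ge\sqrt{b/a}\,\rho.\tag{B.5}$$
These relations also hold for $\phi=0$.

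Take the continuous path $\omega(\tau)$, $0\le\tau\le\bar\phi$, with $\omega(0)=\omega$, along which $H$ and $c^\top H^{-1}c$ are constant and $\phi=\tau$. Subscripts below indicate the iteration. We construct numbers $\bar\phi=\tau_0>\tau_1>\dots>0$ with these properties:

- on $[0,\tau_j]$ we have $c_i\ne0$, $\rho_i\ge\bar\rho$ and $\phi_i\le\bar\phi$ for all $i\le j$;
- $\phi_j(\tau)>0$ for $0<\tau\le\tau_j$, and $\phi_j(\tau_j)=\bar\phi$.

Suppose that $\tau_j$ is given. Then $c_{j+1}\ne0$ on $[0,\tau_j]$: at $\tau=0$ by regularity, and elsewhere because $\eta_{j+1}>0$. Hence $\phi_{j+1}$ is continuous on this interval. It vanishes at $0$, and by (B.4) it exceeds $\bar\phi$ at $\tau_j$. Let $\tau_{j+1}$ be the first point where it equals $\bar\phi$. Relations (B.4) and (B.5) complete the induction.

By (B.4), $\tan\tau_j\le2^{-j}\tan\bar\phi$, so $\tau_j\to0$. The errors in (B.5) are summable. Consequently, on $[0,\tau_j]$,
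$$\ell_{j+1}\asymp b^j,\qquad s_{j+1}\asymp a^j,$$
with constants independent of $j$ and $\tau$.

**Moving along the long axis.** Say that a closed parameter interval is *full at time $k$* if the continuous function $\eta_k$ maps it onto $\mathcal I$. We have $\eta_{j+1}(0)=0$, and $\eta_{j+1}(\tau_j)>\eta_+$ by Lemma B.1(a). So $[0,\tau_j]$ contains an interval that is full at time $j+1$.

Consider an interval that is full at time $k$ and on which $\rho_k\ge\bar\rho$. By Lemma B.1(b), the continuous function $y_{k+1}/(h\ell_{k+1})$ is less than $-\eta_+$ where $\eta_k=\eta_-$. It is positive where $\eta_k=\eta_+$. Hence the interval contains both a subinterval that is full at time $k+1$ and a point where $y_{k+1}=0$.

Take the subinterval $B_j-1$ times, and then take the point. Let $\omega^{(j)}$ be the corresponding state on the path.

It remains to check that $\rho\ge\bar\rho$ during these steps. As long as this holds, $\rho$ decreases geometrically, so the errors in Lemma B.1(b) have a bounded sum. Thus
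$$\ell_{j+i}\asymp b^ja^i,\qquad \rho_{j+i}\asymp(b/a)^{j-i}.$$
Since $j-B_j\to\infty$, induction gives $\rho_{j+i}\ge\bar\rho$ for all $i\le B_j+1$ when $j$ is large.

Assertion 1 follows from $\|c_{j+i}\|\ge h\eta_-\ell_{j+i}$. Every step used falls under case (a) or (b) of Lemma B.1, which gives assertion 2. ∎

### B.4. Infinitely many excursions

Call an open set $U\subset\Omega$ *admissible* if, for some $m\ge0$, it contains a point at which $T^m$ is a local diffeomorphism and whose image under $T^m$ is axial. Every neighbourhood $U_0$ of $(-\bar x,I)$ in $\Omega$ is admissible, with $m=0$.

Let $U_p$ be admissible. Regular states are dense among axial states, and $T^m$ is locally invertible. So we may assume that the axial image is regular. By increasing $m$, we may also assume that it has $\rho\ge\bar\rho$.

Apply Lemma B.2 to this image. For large $j$, the state $\omega^{(j)}$ has a preimage in $U_p$ under the local inverse of $T^m$. Choose $j=j_p$ so large that also
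$$j_p\ge(p+1)(m+1),\qquad C\ge e^{-\sqrt{j_p}/2}.$$
Let $U_{p+1}$ be a small open ball about this preimage, with closure in $U_p$. By continuity we may require that every orbit starting in its closure is defined up to time $m+j_p+B_{j_p}$ and satisfies
$$\|c_{m+j_p+i}\|\ge e^{-\sqrt{j_p}/2}\,b^{j_p}a^i,\qquad1\le i\le B_{j_p}.\tag{B.6}$$
By assertion 2 of Lemma B.2, the ball $U_{p+1}$ is admissible.

The nested closed balls have a common point. Its orbit never stops and satisfies (B.6) for every $p$. Taking $i=1$ gives $\limsup\|c_k\|^{1/k}\ge b$, and (2.2) gives the reverse inequality.

Every centre in (B.6) has norm at least $e^{\sqrt{j_p}/2}$. The proportion of these indices up to the end of the $p$-th excursion satisfies
$$\frac{B_{j_p}}{m+j_p+B_{j_p}}\longrightarrow\frac{\ln b}{\ln(1/a)+\ln b}=\frac{\theta}{n-1}.$$
Returning to the original variables changes distances by a bounded factor. ∎

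## Appendix C. Proof of Theorem 3

We use two kinds of subgradients of $f$:

- At a point $(x_1,0)$, every vector $(\epsilon,v)$ with $\|v\|\le1$ is a subgradient. Here $\epsilon=\operatorname{sign}x_1$, and we take $\epsilon=1$ if $x_1=0$.
- At a point with $x_\perp\ne0$ and $|x_1|\le\|x_\perp\|$, the vector $(0,2x_\perp/\|x_\perp\|)$ is a subgradient.

The lower $(n-1)\times(n-1)$ block of $H$ will remain diagonal. We can therefore write
$$H=MM^\top,\qquad M=\begin{pmatrix}s&p^\top D\\0&D\end{pmatrix},\qquad D=\operatorname{diag}(\ell_2,\dots,\ell_n),\quad s>0.$$
With $u=M^\top w/\|M^\top w\|$, the update (2.1) reads
$$c'=c-ahMu,\qquad H'=b^2M(I-\sigma uu^\top)M^\top.$$
When $c_\perp$ is a multiple of $e_i$, put $\eta=\|c_\perp\|/(h\ell_i)$. Direct substitution describes three types of step.

**Type A.** Here $c_\perp=0$ and $w=\epsilon(1,-p)$, so $u=\epsilon e_1$. The vectors $c_\perp$ and $p$ do not change. Every $\ell_i$ is multiplied by $b$.

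**Type B.** Here $c_\perp=0$ and $w=\epsilon(1,-p)+(s\tan\phi/\ell_i)e_i$, so $u=\epsilon\cos\phi\,e_1+\sin\phi\,e_i$. The number $\ell_i$ is multiplied by $b\sqrt{1-\sigma\sin^2\phi}\in[a,b]$, and the other $\ell_j$ by $b$. The new $c_\perp$ is a multiple of $e_i$ with $\eta=\psi(\phi)$, where $\psi$ is given by (B.2). Also
$$\|p'-p\|=\frac{\sigma s\sin\phi\cos\phi}{\ell_i(1-\sigma\sin^2\phi)}\le\frac{2s}{\ell_i}.$$

**Type C.** Here $c_\perp$ is a nonzero multiple of $e_i$ and $w=(0,2c_\perp/\|c_\perp\|)$, so $u=\pm e_i$. The number $\ell_i$ is multiplied by $a$, and the other $\ell_j$ by $b$. The vector $p$ does not change, and $\eta'=|\eta/a-1|$.

**The schedule.** Put $\zeta_0=0$ and $\zeta_m=a(1-\zeta_{m-1})$. Then $\zeta_m\in[a(1-a),a]$ for $m\ge1$, and a step of type C takes $\eta=\zeta_m$ to $\zeta_{m-1}$.

An *$m$-excursion along $e_i$* is a step of type B with $\psi(\phi)=\zeta_m$, followed by $m$ steps of type C. It ends with $c_\perp=0$.

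Begin with $k_0$ steps of type A, where $k_0$ is chosen below. Then perform rounds $m=1,2,\dots$ as follows:

1. Make steps of type A until the common value of the $\ell_i$ is at least $a^{-2m-1}$.
2. Make one $m$-excursion along each of $e_2,\dots,e_n$.

At the end of a round the $\ell_i$ are again equal. During the excursions of round $m$ they are all at least $a^{-m}$. In particular, $\ell_i\ge1$ at all times.

**The cuts are subgradients.** Since $s\prod_i\ell_i=q^k$, we have $s\le q^k$. Choose $k_0$ so that
$$2\sum_{k\ge k_0}q^k\le\tfrac12,\qquad q^{k_0}\tan\psi^{-1}(a)\le\tfrac12,\qquad 2q^{k_0}\le ha(1-a).$$
Then $\|p\|\le1/2$ throughout, and the cuts of types A and B have $\|w_\perp\|\le1$. They are therefore subgradients.

By induction on the step, the minimizer $0$ lies in the current ellipsoid. The first coordinate of $M^{-1}c$ then gives $|c_1-p^\top c_\perp|\le s$, where $c_1$ now denotes the first coordinate of $c$. Before a step of type C we have $\|c_\perp\|\ge ha(1-a)\ge2s$. Hence $|c_1|\le\|c_\perp\|$, and this cut is a subgradient too.

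**Counting.** Before a step of type A or B, $\|c_k\|\le s\le q^k\to0$. Before a step of type C in round $m$, $\|c_k\|\ge ha(1-a)a^{-m}\to\infty$.

Let $N_m$ be the time at the end of round $m$, and let $\ell$ be the common value of the $\ell_i$ at that time. The excursions of round $m$ multiply each $\ell_i$ by at most $b^{n-1}(ab^{n-2})^m\le b^{n-1}$. It follows by induction that $0\le\ln\ell=O(m)$. On the other hand,
$$\ln\ell=N_m\ln b-\beta\sum_{j\le m}(j+O(1)).$$
Therefore $N_m=\beta m^2/(2\ln b)+O(m)$.

By time $N_m$ there have been $(n-1)m(m+1)/2$ steps of type C. Their proportion tends to $(n-1)\ln b/\beta=\theta$. Since $N_{m+1}/N_m\to1$, this limit is their density. ∎
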